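# A Coding Theorem for Optimal Quantisation Using Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure can be quantised by choosing, from $n$ random candidates, the $m$ equally weighted points that minimise maximum mean discrepancy (MMD). We establish a sharp threshold for this minimum when $n$ is proportional to $m$. The result holds on closed analytic manifolds, for a class of smooth kernels that includes Gaussian, inverse multi-quadric and Stein kernels. An error of $e^{-t}$ is attainable when, in every region, the entropy of the available selections exceeds the information that a Gaussian process carries in that region given its complement. It is unattainable when the reverse holds in some region. We deduce exact asymptotics for the logarithm of the optimal error and identify optimal candidate distributions. For the Gaussian kernel the target itself is optimal, while for certain non-analytic kernels a large candidate budget should be concentrated where the target is least likely.

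## 1 Introduction

This paper concerns the approximation of a distribution $\mu$ by $\frac1m\sum_{i\in S}\delta(x_i)$, where $S$ indexes $m$ of $n$ randomly sampled candidates. Teymur et al. (2021) proposed selecting several points at a time, by solving an integer quadratic programme for the MMD. In their experiments less myopic selections performed better. Yet their guarantee for the limiting case, in which all points are selected together, is only the Monte Carlo rate $m^{-1/2}$ up to logarithms. This leaves open how good the optimal selection is. They also asked from which distribution the candidates ought to be drawn.

Greedy selection was analysed further by Pronzato (2023), and search heuristics were developed by Chen et al. (2025). Kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025) approximates its input to order $m^{-1}$, up to logarithms, for the Gaussian kernel. A comparable rate for star discrepancy needs only $(1+\epsilon)m$ candidates (Ezeunala et al., 2026). Faster rates are known when the weights are free (Bach, 2017; Neumayer et al., 2026) or the locations are free (Bondarenko et al., 2013). Existing work on the choice of candidate distribution also relies on free weights (Bach, 2017; Wang et al., 2023). None of these results determines the error of the best subset.

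The closest results concern finitely many features. Random subset sums attain exponentially small errors (Karmarkar et al., 1986; Lueker, 1998), a phenomenon that Kallus (2018) connected to covariate balance. Turner et al. (2020) showed that $n$ Gaussian vectors in dimension $J=o(n)$ have discrepancy of order $\sqrt n\,2^{-n/J}$. For a kernel there are infinitely many features, and all are functions of one low-dimensional point. Choices made in one region therefore have limited influence on the error in another, and a global count of subsets can give the wrong answer.

Our contributions are the following:

- We prove a sharp threshold for the optimal MMD, allowing non-stationary kernels and different target and candidate densities. It consists of one inequality per region, as in the distributed coding theorem of Slepian and Wolf (1973).
- We evaluate the threshold for several kernels, obtaining stretched-exponential errors with the exact constant in the exponent.
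- We find the optimal candidate distribution in two regimes, where the answers are very different.

Section 2 contains background and Section 3 introduces the quantities and the construction that we use. Results are stated in Section 4 and discussed in Section 5. Proofs are in the supplement.

## 2 Background

Let $\mathcal X$ be a compact, connected, real-analytic Riemannian manifold without boundary, of dimension $d\ge1$. Let $\sigma$ be its normalised volume and $\|\cdot\|_2$ the norm of $L^2(\sigma)$. Fix an orthonormal basis with $-\Delta e_j=\omega_j^2e_j$ and $0=\omega_0<\omega_1\le\cdots$, and write $\hat f_j=\int fe_j\,\mathrm d\sigma$.

### 2.1 Maximum Mean Discrepancy

For a continuous kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, set
$$\mathrm{MMD}_{\mu,k}(\nu)=\sup_{\|f\|_{\mathcal H}\le1}|\nu(f)-\mu(f)|.$$
Kernel Stein discrepancy (KSD) is the case in which $\mathcal H$ is the image of a space of vector fields under $g\mapsto p^{-1}\nabla\cdot(pg)$, where $p$ is the density of $\mu$ (Oates et al., 2017).

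### 2.2 Information Gain

For measurable $A\subseteq\mathcal X$, let $K_A$ be the integral operator of $k$ on $L^2(A,\sigma)$. Define
$$I_t(A)=\tfrac12\log\det(\mathrm{Id}+e^{2t}K_A),\qquad L_t(W)=I_t(\mathcal X)-I_t(\mathcal X\setminus W).$$
If a Gaussian process with covariance $k$ is observed on $A$ in white noise of amplitude $e^{-t}$, then $I_t(A)$ is the information gained. Thus $L_t(W)$ is the information gained from $W$ after everything outside $W$ has been observed.

## 3 Methods

### 3.1 Non-Sequential Selection

Let $\mu$ have density $p$, and let $x_1,\dots,x_n$ be independent with density $q$, both with respect to $\sigma$. We study
$$\mathrm{OPT}=\min_{S\subseteq\{1,\dots,n\},\ |S|=m}\mathrm{MMD}_{\mu,k}\Big(\frac1m\sum_{i\in S}\delta(x_i)\Big)$$
as $m\to\infty$ with $n/m\to\kappa\in(1,\infty)$. This is the non-sequential problem of Teymur et al. (2021, Section 3.3), in the binary form of their Remark 1.

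### 3.2 Rate and Load

Near $x$, an accurate selection must keep a fraction $p(x)/(\kappa q(x))$ of the candidates. With $H(u)=-u\log u-(1-u)\log(1-u)$, put
$$r(x)=\kappa q(x)\,H\Big(\frac{p(x)}{\kappa q(x)}\Big),\qquad R(W)=m\int_Wr\,\mathrm d\sigma .$$
There are roughly $e^{R(W)}$ such selections inside $W$, and we call $R(W)$ the *rate* of $W$. The *load* at accuracy $e^{-t}$ is
$$\Lambda_m(t)=\sup_{\sigma(W)>0}\frac{L_t(W)}{R(W)}.$$

### 3.3 Construction of a Near-Optimal Subset

The construction has three stages. First, moments are matched in small cells. This produces nearly $e^{R(\mathcal X)}$ subsets with polynomially small error.

Second, each subset receives an independent random label, and reserved candidates are used to steer its error towards that label. Two subsets then have nearly independent errors, except in directions that are invisible from the places where the subsets differ. A second moment argument gives an accuracy that is better than polynomial, though not yet optimal.

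Third, the argument is repeated with the second stage as the steering mechanism. Agreement of two subsets on a region $W$ now inflates the second moment by essentially at most $e^{L_t(W)}$, and it has probability about $e^{-R(W)}$. This is how the load enters.

## 4 Theoretical Assessment

Two assumptions are in force from here on.

**Standing Assumption 1.** The densities $p$ and $q$ are Lipschitz, and $0<p<\kappa q$ on $\mathcal X$.

Fix $0<\beta\le1$ and $\alpha\ge0$. Let $\Phi(\omega)=\omega^\beta\log^\alpha(e+\omega)$ and $\|f\|_{(a)}^2=\sum_je^{2a\Phi(\omega_j)}\hat f_j^2$.

**Standing Assumption 2.** There are $a_0,a_1,C>0$ such that $\|f\|_{(a_0)}\le C\|f\|_{\mathcal H}$ for all $f\in\mathcal H$, and every $f$ with $\|f\|_{(a_1)}<\infty$ differs by a constant from some $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le C\|f\|_{(a_1)}$.

Since $a_0$ and $a_1$ may differ, this fixes only the smoothness class of $k$. Appendix B verifies it for the Gaussian and inverse multi-quadric kernels on the unit sphere $\mathbb S^d$. It also treats the kernels
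$$k(x,y)=\sum_{\xi\in\mathbb Z^d}e^{-2a|\xi|^\beta}\cos\big(\xi\cdot(x-y)\big)\tag{1}$$
on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and Stein kernels built from them.

**Theorem 1.** *Let $t=t_m\to\infty$.*

*(a) If $\limsup\Lambda_m(t)<1$, then $\mathbb P(\mathrm{OPT}\le e^{-t})\to1$.*

*(b) If $\liminf\Lambda_m(t)>1$, then $\mathbb P(\mathrm{OPT}\le e^{-t})\to0$.*

*The transition occurs at $t\asymp T_m:=(m^\beta\log^{\alpha d}m)^{1/(d+\beta)}$.*

The proof occupies Appendices A.1–A.3. Part (b) applies to every subset selection algorithm, whatever its cost.

Our next result identifies the regions that attain the load. For random quantities, $\sim$ means that the ratio tends to one in probability.

**Theorem 2.** *We have $-\log\mathrm{OPT}\sim t^*$, where $I_{t^*}(\mathcal X)=m\bar r$, in each of the following cases.*

*(a) $\beta=1$ and $\alpha>0$, with $\bar r=\int r\,\mathrm d\sigma$.*

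*(b) $k$ is the kernel (1) with $\beta<1$, with $\bar r=\min r$.*

*(c) $k$ is rotation-invariant on $\mathbb S^d$ or translation-invariant on $\mathbb T^d$, and $r\equiv\bar r$ is constant.*

See Appendix A.4 for the proof. In case (a) entropy is pooled over the whole space, and $t^*$ is asymptotically the reverse water-filling level of Gaussian rate-distortion theory. In case (b) the point with the least entropy determines the error.

**Corollary 1.** *On $\mathbb S^d$ let $q=p$ and $R=\log\binom nm$. For the Gaussian kernel $\exp(-\frac12\ell^{-2}\|x-y\|^2)$, with any $\ell>0$ and any positive Lipschitz $p$,*
$$-\log\mathrm{OPT}\sim\frac12\Big(\frac{(d+1)!}{(d+1)^d}\,R\log^dR\Big)^{1/(d+1)}.$$
*For the inverse multi-quadric kernel $(1+\ell^{-2}\|x-y\|^2)^{-1/2}$ and uniform $p$,*
$$-\log\mathrm{OPT}\sim\Big(\frac{(d+1)!}{2}\,\operatorname{arsinh}^d(\ell/2)\,R\Big)^{1/(d+1)}.$$

Finally we turn to the candidate distribution. Fix $p$ and $\kappa$. Call $q_*$ *optimal* if every other density satisfying Standing Assumption 1 makes $-\log\mathrm{OPT}$ asymptotically smaller by a factor bounded away from one.

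**Theorem 3.** *In the setting of Theorem 2(a), $q_*=p$ is optimal. In the setting of Theorem 2(b), the optimal $q_*$ is the unique density for which $r$ equals a constant $r_*$. It satisfies*
$$e^{-1}\,p\,e^{r_*/p}\le\kappa q_*\le p\,e^{r_*/p},$$
*and as $\kappa\to\infty$ it concentrates on the minimisers of $p$.*

The proof is in Appendix A.5.

**Remark 1.** With equal weights, few points can be selected where $p$ is small. If entropy cannot be borrowed from elsewhere, each of those points must be chosen from a very large pool. This explains the second part of Theorem 3.

## 5 Discussion

For smooth kernels the optimal subset is far more accurate than any polynomial rate suggests, and its accuracy is governed by a comparison of two deterministic set functions.

The results are asymptotic and concern the exact optimum. We do not give an efficient algorithm that attains it. Theorem 1(a) remains true if candidates may be repeated, but we have not located the threshold for that problem. Other open cases are (i) spaces with boundary and unbounded targets; (ii) $n/m\to\infty$; (iii) candidates from a Markov chain; and (iv) a closed form for the load when $\beta=1$, $\alpha=0$ and $r$ is not constant.

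# Supplementary Material

Appendix A proves Theorems 1–3. Appendix B treats the example kernels and proves Corollary 1.

## A Proof of Theoretical Results

Constants $c,C>0$ do not depend on $m$, and "w.h.p." means with probability $1-o(1)$. Since $r$ is continuous and positive, $R(W)\asymp m\sigma(W)$.

### A.1 Preliminaries

**Spectral Estimates:** For large $t$, define $\omega$ by $a_0\Phi(\omega)=8t$. Let $\Pi$ be the projection onto $\mathcal P=\operatorname{span}\{e_j:\omega_j\le\omega\}$. The local Weyl law (Hörmander, 1968) gives $\dim\mathcal P\asymp\omega^d$, and $\|f\|_\infty\le C\omega^{d/2}\|f\|_2$ on $\mathcal P$. Since $\|e_j\|_{C^2}$ grows polynomially, Cauchy–Schwarz gives
$$\|f-\Pi f\|_{C^2}\le e^{-3t}\|f\|_{\mathcal H},\qquad f\in\mathcal H.\tag{2}$$

For $f\in\mathcal P$, the function $\sum_j\hat f_je_j(x)\cosh(\omega_js)$ is harmonic on $\mathcal X\times\mathbb R$ (cf. Lin, 1991). Apply the interior analytic estimates for elliptic equations on a ball of radius $\varrho\le c_0$, where $c_0$ depends only on $\mathcal X$. In a fixed finite analytic atlas this gives, for every multi-index $\mathbf i$,
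$$|\partial^{\mathbf i}f|\le C^{|\mathbf i|+1}\,\mathbf i!\,\varrho^{-|\mathbf i|}e^{\omega\varrho}\omega^{d/2}\|f\|_2 .\tag{3}$$
Taking $\varrho=1/\omega$ yields $\|f\|_{C^j}\le C_j\omega^{j+d/2}\|f\|_2$.

There is also $c_1>0$ such that, for every $(c_1/\omega)$-dense set $Z$,
$$\max_Z|\nabla f|\ge\tfrac12\|\nabla f\|_2,\qquad f\in\mathcal P.\tag{4}$$
Indeed, $|\nabla f(x)|\le\max_Z|\nabla f|+(c_1/\omega)\sup_{B(x,1/\omega)}|\nabla^2f|$. The last supremum has $L^2$ norm at most $C\omega\|\nabla f\|_2$. This follows from Sobolev embedding on balls of radius $2/\omega$ and the elliptic estimates $\|\nabla^{j+1}f\|_2\le C_j\omega^j\|\nabla f\|_2$.

**Information as a Determinant:** On $\mathcal H$ define the quadratic forms
$$Q_A(f)=\int_Af^2\,\mathrm d\sigma+e^{-2t}\|f\|_{\mathcal H}^2 .$$
Let $s_1^2\le s_2^2\le\dots\le1$ be the eigenvalues of $Q_{\mathcal X\setminus W}$ relative to $Q_{\mathcal X}$. Then $L_t(W)=\sum_j\log(1/s_j)$ and $s_j\ge ce^{-t}$. By (2) and the Weyl law,
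$$\sum_j(1-s_j^2)=\int_W\sup_{f\ne0}\frac{f(x)^2}{Q_{\mathcal X}(f)}\,\mathrm d\sigma(x)\le C\omega^d\sigma(W).\tag{5}$$
Hence, for $u\ge1$,
$$\sum_{j:\ s_j\ge e^{-u}}\log(1/s_j)\le Cu\,\omega^d\sigma(W).\tag{6}$$

In particular $\Lambda_m(t)\le C\omega^dt/m$. For the reverse bound, fix $c_2>0$ with $a_1\Phi(c_2\omega)\le t/2$. Standing Assumption 2 supplies a space of dimension at least $c\omega^d$ on which $\|g\|_{\mathcal H}\le Ce^{t/2}\|g\|_2$, so $I_t(\mathcal X)\ge c\omega^dt$.

Thus $\Lambda_m(t)\asymp\omega^dt/m$. The last expression is increasing and regularly varying in $t$, with index $1+d/\beta$, and has order one at $t=T_m$. The event $\{\mathrm{OPT}\le e^{-t}\}$ is monotone in $t$. It therefore suffices to prove Theorem 1 when $t\asymp T_m$, that is, when
$$\omega^dt\asymp m .$$

**Centring:** Replacing $\mathcal H$ by $\{f-\mu(f):f\in\mathcal H\}$, with the quotient norm, preserves the MMD and Standing Assumption 2. It is a rank-one perturbation of the embedding into $L^2(A)$. By interlacing, it changes each $L_t(W)$ by $O(t)$.

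**Scales:** Put $\gamma=\beta/(4d(d+\beta))$, so that $t=m^{4d\gamma+o(1)}$, and let
$$h=m^{-2\gamma}/\omega,\qquad\rho=m^{-\gamma}\min(t/\omega,c_0),\qquad t'=t/\sqrt{\log m}.$$
As $\beta\le1$, we have $t/\omega\le m^{o(1)}$. For large $m$ it follows that
$$mh^d\ge m^\gamma,\qquad\omega\rho\ge m^\gamma,\qquad th/\rho\to0,\qquad t=o(m\rho^d).$$

The *blocks* are the Voronoi regions of a maximal $\rho$-separated set. For a block $B$, let $B^*$ be the concentric ball of radius $2\rho$. Each block has volume $\asymp\rho^d$ and $O(1)$ neighbours. Its boundary lies in $O(1)$ nearly flat bisectors, so an $o(\rho)$-neighbourhood of the boundary has volume $o(\rho^d)$.

**Lemma 1.** *For fixed $\eta>0$ there is $\Gamma=e^{o(t')}$ such that the following hold for every block $B$ and every $f\in\mathcal H$.*

*(a) If $\sigma(A\cap B)\ge\eta\rho^d$, then $\sup_{B^*}(|f|+|\nabla f|)\le\Gamma\,Q_A(f)^{1/2}$.*

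*(b) If the $h$-neighbourhood of a finite set $Z\subset B^*$ has volume at least $\eta\rho^d$, then*
$$\sup_{B^*}(|\nabla f|+|\nabla^2f|)\le\Gamma\big(\max_Z|\nabla f|+e^{-t}\|f\|_{\mathcal H}\big).$$

*Proof.* Work in a coordinate cube of side $C\rho$ that contains the $h$-neighbourhood of $B^*$. Let $P$ be the Taylor polynomial of $\Pi f$ of degree $N=\lceil6t/(\gamma\log m)\rceil$. By (2), and (3) with $\varrho=m^\gamma\rho$, we have $\|f-P\|_{C^2}\le2e^{-3t}\|f\|_{\mathcal H}$ on the cube.

The Remez inequality of Brudnyi and Ganzburg (1973) bounds the supremum of a polynomial of degree $N$ on the cube by $(4d/v)^N$ times its supremum on any subset of relative volume $v$. By Markov's inequality, each derivative costs a further factor $CN^2/\rho$. For $v$ bounded below, these factors are $e^{o(t')}$. Part (a) follows by using the half of $A\cap B$ on which $|P|$ is smallest.

For (b) we argue as in Yomdin (2011). Let $P'$ be a non-constant first partial derivative of $P$, and let $z=\max_Z|P'|$. A point within $h$ of $Z$ either satisfies $|P'|\le z$ or lies within $Ch$ of the hypersurface $\{P'^2=z^2\}$. By Wongkew (1993), points of the second kind have relative volume at most $C\sum_{j=1}^d(Nh/\rho)^j=o(1)$. So $\{|P'|\le z\}$ has relative volume at least $c\eta$, and the same two inequalities apply. ∎

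**Perturbing the Candidates:** Let $\varepsilon\le m^{-40}$. Draw $y_i$ from $q$, together with a uniformly random orthonormal frame. Put
$$x_i=\exp_{y_i}(\varepsilon^2u_i),\qquad u_i\ \text{uniform on }[-1,1]^d.\tag{7}$$
The geodesic flow preserves Liouville measure, so this random displacement preserves $\sigma$. Since $q$ is Lipschitz, $x_i$ has density $q+O(\varepsilon^2)$. We may therefore generate any group of candidates by (7), at a total variation cost of $O(n\varepsilon^2)=o(1)$. Conditioning on $y_i$ will include its frame.

**Lemma 2.** *Let $J\le m$ and $N\le(d+1)m$. Let $F:[-1,1]^N\to\mathbb R^J$ be $C^1$, with $\Sigma=DF(0)DF(0)^\top$ invertible and*
$$\|\Sigma^{-1/2}(DF(u)-DF(0))\|\le m^{-6}\quad\text{for all }u.$$
*Then some $J$ columns of $DF(0)$ form a matrix $M$ with $MM^\top\succeq N^{-2}\Sigma$ and the following property. Put $P=M[-1,1]^J$, let $u$ be uniform, and condition on its other $N-J$ coordinates. For some $z$, the conditional density of $F(u)$*

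- *is at most $(1+o(1))/|P|$ and vanishes outside $z+(1+m^{-2})P$;*
- *is at least $(1-o(1))/|P|$ on $z+(1-m^{-2})P$.*

*Proof.* Choose the columns to maximise $|\det M|$. By Cramer's rule the entries of $M^{-1}DF(0)$ lie in $[-1,1]$, so $\Sigma\preceq N^2MM^\top$.

Let $v$ denote the chosen coordinates and $z$ the value of $F$ at $v=0$. The derivative of $v\mapsto M^{-1}(F-z)$ is within $Nm^{-6}$ of the identity. This map is therefore injective, has Jacobian determinant $1+o(1)$, and moves each point by at most $m^{-2}$. By the contraction principle its image contains $(1-m^{-2})[-1,1]^J$. A change of variables completes the proof. ∎

### A.2 Proof of Theorem 1(a)

**Matching Local Moments:** We begin with a version of Lueker's (1998) subset sum theorem, proved by his volume growth method.

**Lemma 3.** *Fix $a>0$, and let $\Psi:[-1,1]^d\to\mathbb R^N$ list the non-constant monomials up to a fixed degree. Let $z_1,\dots,z_b$ be i.i.d. on the cube, with a law that dominates $a$ times Lebesgue measure on some ball of radius $a$. Let $s\in[ab,(1-a)b]$ be an integer. With probability at least $1-Ce^{-cb}$, every $v$ with $|v-s\mathbb E\Psi|\le cb$ lies within $Ce^{-cb}$ of the sum of $\Psi$ over some $s$ of the points.*

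*Proof.* The monomials, together with $1$, are linearly independent on every ball. So $\sum_{i\le N}\Psi(z_i)$ has surjective derivative somewhere, and its law dominates a multiple of Lebesgue measure on a ball. The constants are uniform, because each ball of radius $a$ contains one of finitely many balls of radius $a/2$.

Put $E=[-N-1,N+1]^N$. Taking convolutions, there is a constant $g$ such that the law of $w=\sum_{i\le g}(\Psi(z_i)-\Psi(z_{g+i}))$ dominates a multiple of Lebesgue measure on $2E$. Form $l=\lfloor c_3b\rfloor$ independent copies $w_i$ from disjoint sets of points, with $c_3$ small.

Let $E_0$ be the cube of side $e^{-c_4l}$ centred at the origin, and set $E_i=E_{i-1}\cup((E_{i-1}+w_i)\cap E)$. Let $\phi_i=|E_i|/|E|$. The increment $\phi_{i+1}-\phi_i$ is at most $\min(\phi_i,1-\phi_i)$. By Fubini's theorem its conditional mean is at least $c\phi_i(1-\phi_i)$. So each step multiplies the odds $\phi_i/(1-\phi_i)$ by at least $1+c$, with conditional probability at least $c$. For small $c_4$, a Chernoff bound gives $1-\phi_l\le Ce^{-cb}$ with probability at least $1-Ce^{-cb}$. Every point of $E$ is then within $Ce^{-cb}$ of a subset sum of the $w_i$.

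There remain $b'=b-2gl$ points, of which $s'=s-gl$ are to be selected. With the same form of probability bound, their empirical mean $\bar\Psi$ is close to $\mathbb E\Psi$ and their empirical covariance is at least $c\,\mathrm{Id}$. Weights of the form $s'/b'+\langle\xi,\Psi(z_i)-\bar\Psi\rangle\in[0,1]$ then represent every vector within $c_5b$ of $s'\mathbb E\Psi$, where $c_5$ does not depend on small $c_3$.

Select the $gl$ points that appear with a minus sign. If $c_3$ is small, the remainder of $v$ is represented by such weights. A vertex of the polytope of representing weights in $[0,1]^{b'}$ with sum $s'$ has at most $N+1$ fractional entries. Rounding these while preserving their sum leaves an error in $E$. Cancel it by a subset sum of the $w_i$, each of which exchanges $g$ selected points for $g$ others. ∎

A *group of share* $\theta\in(0,1]$ consists of $n'\sim\theta n$ candidates, of which $m'\sim\theta m$ are to be selected. For each group we partition $\mathcal X$ into *cells* $V$. Each cell lies between concentric balls of radii $h/4$ and $3h$, and $m'\mu(V)$ is an integer.

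To construct the cells, start from the Voronoi regions of a maximal $h$-separated set and a spanning tree of their adjacency graph. Working from the leaves, move a piece of mass less than $1/m'$ from each region to its parent. The piece can be taken between radii $h/4$ and $h/2$, because $mh^d\to\infty$.

Write $\bar e=(e_j-\mu(e_j))_{0<\omega_j\le\omega}$.

**Lemma 4.** *Fix a small $\eta>0$. W.h.p. a group of share $\theta$ has the following property. For every $v$ with $|v|\le1/m$ there is a family $\mathcal F=\prod_V\mathcal F_V$, where $\mathcal F_V$ consists of sets of $m'\mu(V)$ candidates in $V$, such that*
$$\log|\mathcal F_V|\ge(1-2\eta)\theta R(V),\qquad\Big|\sum_{i\in S}\bar e(x_i)-v\Big|\le m^{-120}\quad\text{for all }S\in\mathcal F.$$

*Proof.* Let $w=\sum_jv_j\omega_j^{-2}\nabla e_j$, so that $\int\langle\nabla e_j,w\rangle\,\mathrm d\sigma=v_j$ and $\|w\|_2\le C/m$. Rescale a chart around $V$ by a factor $\asymp1/h$, and let $\Psi$ list the non-constant monomials of degree at most $l$. We aim to match the vector
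$$v_V=m'\int_V\Psi\,\mathrm d\mu+\int_V\langle\nabla\Psi,w\rangle\,\mathrm d\sigma .$$
Let $s_V=m'\mu(V)$. Both densities are nearly constant on $V$, so $v_V=s_V\mathbb E\Psi+o(s_V)$, where the expectation is for a candidate conditioned to lie in $V$.

Since $mh^d\ge m^\gamma$, w.h.p. every cell contains $n_V\sim n'\int_Vq\,\mathrm d\sigma$ candidates. Reserve the first $\lfloor\eta n_V\rfloor$ of them. W.h.p., in every cell, Lemma 3 applies to the reserve with $s=\lfloor\eta s_V\rfloor$, and the other candidates have empirical mean $\mathbb E\Psi+o(1)$.

Consider the subsets of the unreserved candidates of size $s_V-s$. By Chebyshev's inequality, at least half have sum $(s_V-s)\mathbb E\Psi+o(s_V)$. Each of these can be completed from the reserve so as to match $v_V$ within $C\exp(-cm^\gamma)$. The completions form $\mathcal F_V$, and Stirling's formula gives the bound on its size.

Finally let $f\in\mathcal P$ have $\|f\|_2=1$. On each cell, (3) shows that $f$ is within $C\omega^{1+d/2}(\omega h)^l\le Cm^{2-2\gamma l}$ of its Taylor polynomial in $C^1$. The rescaled Taylor coefficients are $O(m)$. Sum over the cells and take $l$ to be a large constant. ∎

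For independent uniform $S,S'\in\mathcal F$, let $W(S,S')$ be the union of the cells in which they agree. Agreements in different cells are independent. So for any fixed $0\le\vartheta<(1-2\eta)\theta$,
$$\mathbb E\,e^{\vartheta R(W(S,S'))}\le\prod_V\Big(1+\frac{e^{\vartheta R(V)}}{|\mathcal F_V|}\Big)=1+o(1).\tag{8}$$

**The Second Moment Argument:** Fix points $y_i$ and generate the $x_i$ by (7). Let $\psi:\mathcal X\to\mathbb R^J$, with $J\le m$, satisfy $\|a\cdot\psi\|_{C^2}\le m^3|a|$ for all $a\in\mathbb R^J$. For an index set $Z$ and $\tau\in(0,1]^J$, define the matrix $G=G(Z,\tau)$ by
$$a^\top Ga=\sum_{i\in Z}|\nabla(a\cdot\psi)(y_i)|^2+\sum_j\tau_j^2a_j^2 .$$
Call $(Z,\tau)$ *regular* if, for all $a$, the first and second derivatives of $a\cdot\psi$ are at most $\varepsilon^{-1}(a^\top Ga)^{1/2}$ within distance $\varepsilon$ of $\{y_i:i\in Z\}$. This is automatic if $G\succeq\varepsilon^{1/2}\mathrm{Id}$.

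**Lemma 5.** *Let $\mathcal F$ be a family of index sets of size at most $m$. Let $\mathcal C\subset\mathbb R^J$ be a random finite set, independent of the $u_i$. Suppose that:*

*(i) uniformly over $S\in\mathcal F$ and $g\in[-\varepsilon,\varepsilon]^J$, the probability that $\mathcal C$ has a point within $\varepsilon^3$ of $g-\sum_{i\in S}\psi(y_i)$ is $1-o(1)$;*

*(ii) $G(S,\tau)\succeq\varepsilon^{1/2}\mathrm{Id}$ for all $S\in\mathcal F$;*

*(iii) $\pi|\mathcal F|\to\infty$, where $\pi=\varepsilon^J\prod_j\tau_j$;*

*(iv) each pair $S\ne S'$ admits a regular $(Z,\tau')$, with $Z\subseteq S'\setminus S$ and $\tau'\ge\tau$, such that the numbers*
$$\Theta(S,S')=\det\big(\mathrm{Id}+\varepsilon^{1/2}G(Z,\tau')^{-1/2}\big)\prod_j\frac{\tau_j'}{\tau_j}$$
*have sum at most $(1+o(1))|\mathcal F|^2$.*

*Then w.h.p. some $S\in\mathcal F$ and $v\in\mathcal C$ satisfy $|v_j+\sum_{i\in S}\psi_j(x_i)|\le\tau_j$ for all $j$.*

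*Proof.* Give each $S$ an independent label $g_S$, uniform on $[-\varepsilon,\varepsilon]^J$. Let $v_S$ be a point of $\mathcal C$ nearest to $g_S-\sum_S\psi(y_i)$, and call $S$ *valid* if the distance is at most $\varepsilon^3$. Let $\zeta_S$ be independent and uniform on the ball of radius $\varepsilon^3\min_j\tau_j$. Its only role is to ensure that densities are not evaluated on a null set.

Let $\mathcal E_S$ be the event that $S$ is valid and
$$v_S+\zeta_S+\sum_{i\in S}\psi(x_i)\in E_\tau:=\varepsilon^2\prod_j[-\tau_j,\tau_j].$$
For valid $S$ the left side equals $g_S+\xi_S+\sum_S(\psi(x_i)-\psi(y_i))$, where $|\xi_S|\le2\varepsilon^3$ and $\xi_S$ does not depend on the $u_i$.

For regular $(Z,\tau')$, take an auxiliary $u_0$ uniform on $[-1,1]^J$ and put
$$F(u)=\sum_{i\in Z}\big(\psi(x_i)-\psi(y_i)\big)+\varepsilon^2\operatorname{diag}(\tau')u_0 .$$
Here $\Sigma=\varepsilon^4G(Z,\tau')$. Regularity gives $\|\Sigma^{-1/2}(DF(u)-DF(0))\|\le C\sqrt m\,\varepsilon$, so Lemma 2 applies. For almost every $w$, the probability that $w+\sum_Z(\psi(x_i)-\psi(y_i))\in E_{\tau'}$ is $|E_{\tau'}|$ times the density of $F(u)$ at $-w$.

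*Lower bound.* Take $(Z,\tau')=(S,\tau)$. By (ii), $m^{-2}P$ contains the ball of radius $2\varepsilon^3$. Also the range of $F$ lies in $[-\varepsilon,\varepsilon]^J$. If $S$ is valid and $-g_S\in z+(1-2m^{-2})P$, the conditional density at $-g_S-\xi_S$ is therefore at least $(1-o(1))/|P|$. Integrating over $g_S$ and using (i) gives $\mathbb P(\mathcal E_S)\ge(1-o(1))\pi$.

*Upper bound.* Let $S'\ne S$ and take $(Z,\tau')$ from (iv). Condition on $\mathcal C$, $g_S$, $\zeta_S$ and the $u_i$ with $i\notin Z$. These determine $\mathcal E_S$. For valid $S'$, the conditional density in Lemma 2 vanishes unless $g_{S'}$ lies in a translate of $P_++[-2\varepsilon^3,2\varepsilon^3]^J$, where $P_+=(1+m^{-2})P$. Hence the conditional probability of $\mathcal E_{S'}$ is at most
$$(1+o(1))\,\frac{|E_{\tau'}|}{(2\varepsilon)^J}\cdot\frac{\big|P_++[-2\varepsilon^3,2\varepsilon^3]^J\big|}{|P_+|}.$$

By the volume formula for zonotopes, the last ratio is at most the sum of the absolute values of all square minors of $2\varepsilon^3M^{-1}$, including the empty minor. If this matrix has singular values $b_1\ge b_2\ge\cdots$, the sum is at most
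$$\sum_{l=0}^JJ^{2l}b_1\cdots b_l\le\prod_j(1+J^2b_j)\le\det\big(\mathrm{Id}+\varepsilon^{1/2}G(Z,\tau')^{-1/2}\big).$$
The final step uses $MM^\top\succeq N^{-2}\varepsilon^4G$. So the conditional probability is at most $(1+o(1))\pi\Theta(S,S')$.

The same calculation for $\mathcal E_S$, with $Z=S$, gives $\mathbb P(\mathcal E_S)\le(1+o(1))\pi$ by (ii). Let $X=\sum_S\mathbf 1_{\mathcal E_S}$. Conditions (iii) and (iv) now give $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, so $X>0$ w.h.p. ∎

**An Intermediate Accuracy:**

**Lemma 6.** *Consider a group of any fixed share. Uniformly over $|v|\le1/m$, with probability $1-o(1)$ it has a subset $S$ of size $m'$ with $|\sum_S\bar e(x_i)-v|\le e^{-4t'}$.*

*Proof.* Split the group into halves. Generate the first half by (7) with $\varepsilon=m^{-40}$, and apply Lemma 4 to its $y_i$ to obtain a family $\mathcal F$ for $v$. Let $\mathcal C$ consist of the vectors $\sum\bar e(x_i)-v$, with the sum taken over subsets of the second half of the required size.

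We apply Lemma 5 with $\psi=\bar e$ and $\tau_j=e^{-5t'}$. Condition (i) follows from Lemma 4 for the second half. Each $S\in\mathcal F$ meets every cell, so (4) gives (ii). Condition (iii) holds because $\log|\mathcal F|\ge cm$ and $Jt'=o(m)$.

For (iv), let $Z=S'\setminus S$ and $W=W(S,S')$. Then $Z$ meets every cell outside $W$. Add points one at a time, each farther than $c_1/\omega$ from the current set, until the set is $(c_1/\omega)$-dense. The balls of radius $c_1/(2\omega)$ about the added points are disjoint and lie in $W$. So at most $C\omega^d\sigma(W)$ points are added.

By (4), the gradient part of $G(Z,\tau)$ therefore has $D\le C\omega^d\sigma(W)$ eigenvalues below $\omega_1^2/4$. Let $\mathcal N$ be their eigenspace. Choosing a maximal minor of a basis of $\mathcal N$ gives a set $\mathcal D$ of $D$ coordinates with $|a|\le J|a_{\mathcal D}|$ on $\mathcal N$. For general $a$, with component $a^\perp$ orthogonal to $\mathcal N$, it follows that $|a|\le(J+1)(|a_{\mathcal D}|+|a^\perp|)$.

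Set $\tau_j'=1$ on $\mathcal D$ and $\tau_j'=\tau_j$ elsewhere. Then $G(Z,\tau')\succeq cm^{-2}\mathrm{Id}$. So the pair is regular and
$$\Theta\le(1+o(1))e^{5t'D}\le(1+o(1))e^{o(1)R(W)}.$$
Now (8) gives (iv). Since $\sqrt Je^{-5t'}\le e^{-4t'}$, the result follows. ∎

**The Optimal Accuracy:** Suppose that $\Lambda_m(t)\le\lambda<1$ for large $m$, and let $\eta>0$ be small. Centre $\mathcal H$, after which $L_t(W)\le\lambda R(W)+Ct$ for all $W$.

Diagonalise $\|\cdot\|_2^2$ with respect to $\|\cdot\|_{\mathcal H}^2$. Let $f_1,\dots,f_J$ be the eigenfunctions with eigenvalue at least $e^{-2t}/m^2$, normalised by $Q_{\mathcal X}(f_j)=1$. Put
$$\psi=(f_j)_{j\le J},\qquad\tau_j=e^{-t}\|f_j\|_{\mathcal H},\qquad\varepsilon=e^{-t'}.$$
On the orthogonal complement of the $f_j$, (2) gives $\|f\|_\infty=o(e^{-t})\|f\|_{\mathcal H}$.

If $|a|=1$, then $f=a\cdot\psi$ satisfies $1/(2m)\le\|f\|_2\le1$, $\|f\|_{\mathcal H}\le e^t$ and $\mu(f)=0$. By (2) and (3), $\|f\|_{C^2}\le m^3$. For the same reasons,
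$$\psi=M_0\bar e+O(\sqrt Je^{-2t}),$$
where $M_0$ has full row rank and singular values in $[c/m,1]$. In particular $J\le C\omega^d$.

It now suffices to find $m$ candidates with $|\sum f_j(x_i)|\le\tau_j$ for all $j$. Their MMD is then at most $\sqrt Je^{-t}/m+o(e^{-t})\le e^{-t}$.

Split the candidates into groups of shares $1-\eta$ and $\eta$. Generate the first group by (7), and let $\mathcal F$ be the family that Lemma 4 provides for its $y_i$ with $v=0$. Let $\mathcal C$ consist of the sums of $\psi$ over subsets of the second group of the required size. We check the conditions of Lemma 5.

The vectors in (i) have norm at most $m^{-3}$, so they have preimages under $M_0$ of norm at most $1/m$. Lemma 6 therefore gives (i). For (iii), note that $\prod_j\tau_j^{-1}\le e^{L_t(\mathcal X)}$ and $\varepsilon^{-J}=e^{o(m)}$, while $\log|\mathcal F|\ge(1-3\eta)R(\mathcal X)$.

For (iv), assign each cell to the block containing its centre. Call a block *active* if $S$ and $S'$ differ in at least a fraction $\eta$ of its cells. Let $W'$ be the union of the inactive blocks, and let $b$ be their number. Then
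$$R(W')\le(1+C\eta)R(W(S,S')),\tag{9}$$
with $C$ independent of $\eta$. Let $Z$ be the part of $S'\setminus S$ in cells assigned to active blocks, and let $\tau'=\tau$. For $f=a\cdot\psi$ we have $|a|^2=Q_{\mathcal X}(f)$ and
$$a^\top Ga=\sum_{i\in Z}|\nabla f(y_i)|^2+e^{-2t}\|f\|_{\mathcal H}^2 .$$
By Lemma 1(b), $|\nabla f|+|\nabla^2f|\le e^{o(t')}(a^\top Ga)^{1/2}$ on $B^*$ for every active $B$. Hence $(Z,\tau)$ is regular.

Suppose first that $b=0$. Then this bound holds everywhere, and $\mu(f)=0$ gives $G\succeq\varepsilon^{1/2}\mathrm{Id}$. So $\Theta=1+o(1)$. The same argument with $Z=S$ proves (ii).

Suppose now that $b\ge1$. The union of the active $B^*$ has at most $Cb$ components, since each contains a neighbour of an inactive block. Require $f$ to vanish at one chosen point of each component. Integrating $\nabla f$ along paths of length $O(m)$ then gives
$$a^\top Ga\ge\varepsilon^{1/2}Q_{\mathcal X\setminus W'}(f)$$
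on a subspace of codimension $b'\le Cb$.

Let $s_j$ be the values associated with $W'$ in Appendix A.1. By the min-max principle, the $(j+b')$th smallest eigenvalue of $G$ is at least $\varepsilon^{1/2}s_j^2$. All eigenvalues of $G$ are at least $ce^{-2t}$. Since $1+\varepsilon^{1/4}/s_j\le(1+\varepsilon^{1/4})/s_j$, we obtain
$$\Theta\le e^{Ctb}(1+\varepsilon^{1/4})^J\prod_js_j^{-1}\le(1+o(1))\,e^{L_t(W')+Ctb}.$$

Each block has rate $\asymp m\rho^d\gg t$. So in both cases $\Theta\le(1+o(1))e^{(\lambda+o(1))R(W')}$. Choose $\eta$ such that $(1+C\eta)\lambda<1-3\eta$. Then (9) and (8) give (iv), and Lemma 5 completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Choose $W=W_m$ with $L_t(W)\ge\lambda R(W)>0$, where $\lambda>1$ is fixed. Put $A=\mathcal X\setminus W$ and $\varepsilon=e^{-t'}$. Let $W'$ be the union of the blocks with $\sigma(A\cap B)<\eta\sigma(B)$. Then $R(W')\le(1+C\eta)R(W)$, and we fix $\eta$ so that $1+C\eta<\lambda$.

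The set $W'$ is non-empty. Otherwise Lemma 1(a) would give $s_j\ge\varepsilon$ for all $j$, and (6) would give $L_t(W)=o(R(W))$. Hence $R(W)\ge cm\rho^d\gg t$, and we may centre $\mathcal H$ at a cost of $o(R(W))$.

**Functions Localised in $W'$:** Let $f_1,\dots,f_D$ be the $Q_{\mathcal X}$-orthonormal eigenfunctions of $Q_A$ with $s_j<\varepsilon$. By (5) and (6),
$$Dt'=o(R(W)),\qquad\sum_{j\le D}\log(1/s_j)\ge(\lambda-o(1))R(W).\tag{10}$$

Let $f$ lie in their span, with $Q_{\mathcal X}(f)=1$. Then $e^{-t}\|f\|_{\mathcal H}\le\varepsilon$ and $\|f\|_2\ge1/2$. As $\mu(f)=0$, it follows that $\|\nabla f\|_\infty\ge c$. By Lemma 1(a), $|\nabla f|\le\Gamma\varepsilon=o(1)$ outside $W'$. Therefore
$$\sup_{W'}|\nabla f|\ge c.\tag{11}$$

**Counting Selections:** Generate all candidates by (7) and condition on the $y_i$. W.h.p. every block $B$ contains $(1+o(1))n\int_Bq\,\mathrm d\sigma$ of the $y_i$, and every ball of radius $h$ contains at most $Cmh^d$ of them. Call a set $S$ of size $m$ *accurate* if its MMD is at most $e^{-t}$.

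For each block choose smooth functions $0\le\chi^-\le\mathbf 1_B\le\chi^+\le1$. We require these inequalities to persist when the argument of $\chi^\pm$ moves by $\varepsilon$, and we require $\mu(\chi^+-\chi^-)=o(\rho^d)$. This is possible with $j$th derivatives $O((\log m/\rho)^j)$ for every $j$.

Since $\omega\rho\ge m^\gamma$, the projections of $\chi^\pm$ onto frequencies at most $c_2\omega$ approximate them uniformly within $m^{-2}$. Up to additive constants, these projections have $\mathcal H$-norm at most $Ce^{t/2}$. So every accurate $S$ satisfies
$$\#\{i\in S:y_i\in B\}=(1+o(1))m\mu(B)\quad\text{for all }B,\tag{12}$$
with a deterministic error term.

Let $\mathcal S$ be the family of subsets of $\{i:y_i\in W'\}$ that satisfy (12) for the blocks of $W'$. It depends only on the $y_i$. By Stirling's formula, $\log|\mathcal S|\le(1+o(1))R(W')$.

**Overall Bound:** Suppose that $S$ is accurate and that $Z\in\mathcal S$ is its part in $W'$. Accuracy gives $|\sum_Sf_j(x_i)|\le me^{-t}\|f_j\|_{\mathcal H}\le ms_j$. Lemma 1(a) gives $|f_j(x_i)|\le\Gamma s_j$ for $i\in S\setminus Z$. Hence
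$$\Big|\sum_{i\in Z}f_j(x_i)\Big|\le\varepsilon^{-1}s_j,\qquad j\le D.\tag{13}$$

Now fix $Z\in\mathcal S$. By (12) and the bound for balls of radius $h$, its points in each block of $W'$ have an $h$-neighbourhood of volume at least $c\rho^d$. Lemma 1(b) and (11) then give $\max_{i\in Z}|\nabla f(y_i)|\ge e^{-o(t')}$ for every normalised $f$ in the span.

Thus Lemma 2 applies to $F(u)=(\sum_Zf_j(x_i))_{j\le D}$, with $\Sigma\succeq\varepsilon^4e^{-o(t')}\mathrm{Id}$. Its derivative condition holds because $\|f\|_{C^2}\le m^3$. It bounds the density of $F(u)$ by $\varepsilon^{-3D}$. By (10), the probability of (13) is at most
$$(2\varepsilon^{-4})^D\prod_{j\le D}s_j\le e^{-(\lambda-o(1))R(W)}.$$
A union bound over $\mathcal S$ shows that an accurate set exists with conditional probability at most $e^{-cR(W)}\to0$. ∎

### A.4 Proof of Theorem 2

The function $t\mapsto I_t(\mathcal X)$ is convex. So $I_{(1-\eta)t}\le(1-\eta)I_t+O(1)$ and $I_{(1+\eta)t}\ge(1+\eta)I_t-O(1)$. By Theorem 1, it suffices to show that $\Lambda_m(t)\sim I_t(\mathcal X)/(m\bar r)$ when $t\asymp T_m$.

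**Case (a):** Taking $W=\mathcal X$ gives the lower bound on the load. For the upper bound we use the spectral inequality for measurable sets (Burq and Moyano, 2023): if $\sigma(A)\ge\eta$ and $f\in\mathcal P$, then $\|f\|_2\le e^{C_\eta\omega}\|f\|_{L^2(A)}$.

Suppose that $\sigma(W)\le1-\eta$. This inequality and (2) give $s_j\ge e^{-C_\eta\omega}$. Here $\omega=o(t)$, so (6) yields $L_t(W)=o(R(W))$, uniformly in $W$. For all other $W$, we have $L_t(W)/R(W)\le(1+C\eta)I_t(\mathcal X)/R(\mathcal X)$. Let $\eta\to0$.

**Case (c):** Apply Jensen's inequality in an eigenbasis of $K_A$ to get
$$I_t(A)\ge\tfrac12\operatorname{tr}\big(\mathbf 1_A\log(\mathrm{Id}+e^{2t}K_{\mathcal X})\mathbf 1_A\big).$$
For an invariant kernel, the logarithm has an integral kernel with constant diagonal. The right side is then $\sigma(A)I_t(\mathcal X)$. Hence $L_t(W)\le\sigma(W)I_t(\mathcal X)$, and
$$\frac{I_t(\mathcal X)}{m\int r\,\mathrm d\sigma}\le\Lambda_m(t)\le\frac{I_t(\mathcal X)}{m\min r}.\tag{14}$$
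The two bounds coincide when $r$ is constant.

**Case (b):** We show that the upper bound in (14) is asymptotically attained, by a localisation in the spirit of Widom (1963). Fix a ball $W$. Since $\beta<1$, there is a Gevrey function $0\le\chi\le1$, supported in $W$, with
$$\int\chi^2\,\mathrm d\sigma\ge(1-\eta)\sigma(W),\qquad\sum_\xi|\hat\chi(\xi)|e^{a|\xi|^\beta}<\infty .$$
As $|\xi|^\beta$ is subadditive, multiplication by $\chi$ is bounded on $\mathcal H$.

Let $N(u)$ count the frequencies with $a|\xi|^\beta\le u$. The compression of $\chi^2$ to their span has eigenvalues in $[0,1]$ and trace $N(u)\int\chi^2\,\mathrm d\sigma$. So at least $(1-2\eta)\sigma(W)N(u)$ of its eigenvalues are at least $\eta\sigma(W)$. For $f$ in the corresponding eigenspace,
$$Q_{\mathcal X\setminus W}(\chi f)=e^{-2t}\|\chi f\|_{\mathcal H}^2\le Ce^{2(u-t)}Q_{\mathcal X}(\chi f).$$
At least that many of the $s_j$ are therefore at most $Ce^{u-t}$. Integrating over $u$ gives
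$$L_t(W)\ge(1-2\eta)\sigma(W)\int_0^{t-C}N(u)\,\mathrm du\sim(1-2\eta)\sigma(W)I_t(\mathcal X).$$
Let $\eta\to0$ and shrink $W$ to a minimiser of $r$. ∎

### A.5 Proof of Theorem 3

By (5) with $W=\mathcal X$, we have $t\,\partial_tI_t(\mathcal X)\le Ct\omega^d\le CI_t(\mathcal X)$. Reducing $\bar r$ by a constant factor therefore reduces $t^*$ by a constant factor. It remains to find the unique maximiser of $\bar r$.

In case (a), strict concavity of $H$ gives
$$\int r\,\mathrm d\sigma=\kappa\int H\Big(\frac p{\kappa q}\Big)q\,\mathrm d\sigma\le\kappa H(1/\kappa),$$
with equality only for $q=p$.

In case (b), the function $u\mapsto uH(p/u)$ has derivative $-\log(1-p/u)>0$ and maps $(p,\infty)$ onto $(0,\infty)$. For each $r_*>0$, the equation $uH(p/u)=r_*$ thus defines a Lipschitz function $u>p$. Its integral increases continuously from $1$ to $\infty$ with $r_*$. So exactly one value of $r_*$ makes $q_*=u/\kappa$ a density. Any other density is below $q_*$ somewhere, and hence has $\min r<r_*$.

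The stated bounds follow from $p\log(u/p)\le uH(p/u)\le p\log(u/p)+p$. As $\kappa\to\infty$ we have $r_*\to\infty$, and the bounds force $q_*$ to concentrate where $1/p$ is largest. ∎

## B Choice of Kernel

Let $N(u)$ count the eigenvalues of $K_{\mathcal X}$ that are at least $e^{-2u}$. If $N$ is regularly varying, integration by parts gives $I_t(\mathcal X)\sim\int_0^tN(u)\,\mathrm du$.

**The Sphere:** Let $k(x,y)=\varphi(x\cdot y)$. By the Funk–Hecke and Rodrigues formulae, its eigenvalue on spherical harmonics of degree $l$ is a fixed multiple of
$$\frac{1}{2^l\,\Gamma(l+d/2)}\int_{-1}^1\varphi^{(l)}(u)(1-u^2)^{l+d/2-1}\,\mathrm du,$$
where $\Gamma$ now denotes the gamma function. For both kernels in Corollary 1 these eigenvalues $\lambda_l$ are positive. For the Gaussian kernel, $-\log\lambda_l\sim l\log l$. For the inverse multi-quadric kernel, Laplace's method gives $-\log\lambda_l\sim2al$ with $a=\operatorname{arsinh}(\ell/2)$. Standing Assumption 2 therefore holds with $(\beta,\alpha)=(1,1)$ and $(1,0)$, respectively.

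There are $(2+o(1))l^d/d!$ harmonics of degree at most $l$. So, respectively,
$$I_t(\mathcal X)\sim\frac{(2t)^{d+1}}{(d+1)!\,\log^dt},\qquad I_t(\mathcal X)\sim\frac{2\,t^{d+1}}{(d+1)!\,a^d}.$$
When $q=p$, we have $R(\mathcal X)=m\kappa H(1/\kappa)\sim\log\binom nm$. Corollary 1 follows from parts (a) and (c) of Theorem 2.

**The Torus and Stein Kernels:** The kernel (1) has norm $\|\cdot\|_{(a)}$ with $\alpha=0$, so it satisfies Standing Assumption 2.

Suppose further that $\log p$ is a trigonometric polynomial. Multiplication by $p^{\pm1}$ is bounded for $\|\cdot\|_{(a)}$, because their Fourier coefficients decay faster than exponentially. Differentiation is bounded from $\|\cdot\|_{(a)}$ to $\|\cdot\|_{(a_0)}$ for any $a_0<a$. This gives the first part of Standing Assumption 2 for the Stein kernel built from (1). For the second part, note that
$$f-\mu(f)=p^{-1}\nabla\cdot(pg),\qquad g=p^{-1}\nabla\Delta^{-1}\big(p(f-\mu(f))\big),$$
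and that $\|g\|_{(a)}\le C\|f\|_{(a)}$. Theorem 1 therefore applies to KSD for these targets.
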